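# Deterministic Exact Average Consensus in Near-Linear Time with Logarithmic Memory per Link and Transmission Stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Battery-powered nodes can afford only short messages, small memories and a finite number of transmissions. We study exact averaging of integers under all three restrictions. The network is a fixed, strongly connected digraph of $n$ anonymous nodes that start together, work synchronously, and can tell their own incoming and outgoing links apart. No global parameter is known. We give a deterministic algorithm under which, after $O(n\log^3 n)$ time steps, every node holds the exact average and no node transmits again. Messages have $O(B)$ bits and a node stores $O(B)$ bits per incoming link, where $B$ is logarithmic in $n$ and in the magnitude of the inputs. The running time is optimal up to the factor $\log^3 n$. For the same order of message size and memory, Rikos, Hadjicostis and Johansson stated the bound $n^2+(n-1)m^2$, where $m$ is the number of edges. We also show that their algorithm can need exponentially many steps.

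## 1 INTRODUCTION

Wireless sensors and actuators often have to agree on the average of their measurements. Their radios may have different ranges, so links may work in one direction only. Bandwidth and storage are scarce, and a node that keeps transmitting after the computation has ended wastes its battery.

Gossip and mass splitting methods [4, 11, 17] use short messages, but they are randomized and return a rounded average. The deterministic method of [21] converges asymptotically, and uses the diameter to stop at a prescribed accuracy. Rikos, Hadjicostis and Johansson [16] asked for an exact answer and an end to all transmissions, without global parameters. Their nodes store a constant number of integers per in-neighbor and forward partial sums in round-robin order. Their main theorem states convergence within $n^2+(n-1)m^2$ steps, which is of order between $n^3$ and $n^5$.

Faster algorithms for anonymous networks use more resources or a different kind of network. History trees yield the average in $2n-2$ steps, even on time-varying digraphs, but their messages and memories have polynomial size [18]; see [7] for terminating versions with leaders. With logarithmic messages, Castronuovo, Dennunzio and Margara [5] obtain stabilization in $O(n^2)$ steps on undirected time-varying graphs, storing tables of $O(n\log n)$ bits. With logarithmic memory and a leader, the nodes of a dynamic network can be counted in $O(n^3\log n)$ steps [22].

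For digraphs of small processors, the closest work concerns election [1] and networks of finite automata [8, 9, 15]. The automata have bounded degrees and a leader, and they can report the topology in $O(nD)$ steps, where $D$ is the diameter [9]. This is quadratic in the worst case. The obstacle is that a node cannot see where its outgoing edges lead, and each answer to that question may have to travel around the network. We know of no published deterministic algorithm for our problem with subquadratic worst-case time and logarithmic memory per link.

### 1.1 Main Contributions

All results concern the synchronous model of Section 2, in which the digraph is fixed and nodes distinguish their own links.

- We give a deterministic algorithm that computes the exact average and stops all transmissions within $O(n\log^3 n)$ steps (Theorem 1). The bound does not depend on $m$ or on the inputs.
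- Each node performs $O(n\log^3 n)$ transmissions (Theorem 2), compared with the bound $n+(n-1)m$ stated in [16].
- Message size and memory are those of [16], up to constant factors (Proposition 1).
- Every deterministic algorithm needs $n-1$ steps in the worst case (Proposition 2). The algorithm of [16] can need $2^{n/2-2}$ steps, so its stated bound does not hold on all digraphs (Proposition 3).

The algorithm maintains a forest of in-trees and merges trees until all have the same size and sum. Its core is an iteration of $O(Z\log^2 n)$ steps for trees with at most $Z$ nodes. Unless the trees already agree, the iteration either reduces their number or increases the number of distinct stamps on their roots. Two ingredients make this possible with small memory. One streams a record from every node of an in-tree to its root without acknowledgements (Lemma 1). The other lets indistinguishable roots jointly recognize their trees and find an edge leaving them (Lemmas 4 and 5).

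Several ideas are borrowed. Clusters with an in-tree and an out-tree appear in [1], and last-exit pointers in [2]. Ranking words by doubling is due to Karp, Miller and Rosenberg [10]. Our streams are combined like binomial queues [19]. Output ports are used to compare the sizes of anonymous classes in [18]. A potential that rewards both merging and splitting is used in [5]. Size guesses with tests and alarms are used in [13, 5]. Gathering without feedback was studied for radio trees in [6].

### 1.2 Paper Organization

Sections 2 and 3 describe the model and the problem. Section 4 gives the algorithm and its convergence proof. Sections 5 and 6 account for transmissions, memory and energy. Section 7 contains the lower bounds, and Section 8 concludes.

## 2 NOTATION AND BACKGROUND

Logarithms have base 2. Tuples and words are ordered lexicographically, with a proper prefix preceding its extensions. The symbol $\infty$ exceeds every other value.

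### 2.1 Graph-Theoretic Notions

The network is a fixed, strongly connected digraph $\mathcal G_d=(\mathcal V,\mathcal E)$ with $n\ge2$ nodes and $m$ edges, without loops or parallel edges. An edge $u\to v$ carries messages from its tail $u$ to its head $v$. We write $\mathcal D_v^-$ and $\mathcal D_v^+$ for the in-degree and out-degree of $v$, and $d(u,v)$ for the directed distance.

### 2.2 Node Operation

All nodes start at step $k=0$ and run the same deterministic program. They have no identifiers, no leader, and no bound on $n$ or on the diameter.

Node $v$ numbers its outgoing edges arbitrarily by *ports* $0,\dots,\mathcal D_v^+-1$. In one step it may broadcast one message to all out-neighbors and send one message through a port of its choice. Messages are read at the start of the next step.

A node has a separate input register for each incoming link. It therefore knows its in-degree and the link on which each message arrives. The two kinds of transmission are those of [16], which also reserves registers for each in-neighbor. Unlike the update rule of [16], ours relies on telling these registers apart.

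## 3 PROBLEM FORMULATION

Node $v$ has an input $y_v[0]\in\mathbb Z$ and integer state variables $y_v^s[k]$, $z_v^s[k]$, initially $y_v[0]$ and $1$. Put

$$S=\sum_v y_v[0],\qquad B=\lceil\log n\rceil+\Big\lceil\log\Big(2+\sum_v|y_v[0]|\Big)\Big\rceil .$$

As in [16], we require a time $k_0$ and a positive integer $\alpha$ such that, at every step $k\ge k_0$, no node transmits and

$$y_v^s[k]=S/\alpha,\qquad z_v^s[k]=n/\alpha\qquad\text{for all }v\in\mathcal V. \tag{1}$$

The ratio of the state variables is then exactly $S/n$. Nodes are not required to know that $k_0$ has passed, and a silent node may be woken before then.

## 4 NEAR-LINEAR QUANTIZED AVERAGE CONSENSUS ALGORITHM WITH TRANSMISSION STOPPING

The algorithm runs *trials* with size guesses $K=2,4,8,\dots$. A trial has *levels* $Z=1,2,4,\dots,K$, and level $Z$ has $4K/Z$ *iterations*. Every operation is allotted a number of steps that depends only on $K$ and $Z$, so the nodes stay aligned.

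A trial is *complete* if all nodes take part in it. The operations and lemmas below refer to complete trials. The other trials are treated in the proof of Theorem 1.

### 4.1 Elementary Operations

Every node either is a *root* or has a *pointer*, which is one of its outgoing edges. The pointers form no cycle (Lemma 2), so they lead from each node $v$ to a root $r(v)$. Each root holds an integer *stamp*.

The *basin* $X(v)$ consists of $v$ and all nodes whose pointer path reaches $v$. The *mass* of a root $\rho$ is the pair $\big(\sum_{v\in X(\rho)}y_v[0],\,|X(\rho)|\big)$. In an iteration of level $Z$, a node is *light* if its basin has at most $Z$ nodes at the start of the iteration, and *heavy* otherwise.

**Flooding.** Some nodes supply a value. In each step, every node broadcasts the least value it has seen. After $t$ steps, a node knows the least value supplied at distance at most $t$ to it.

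**Collecting.** Let $\oplus$ be associative and commutative, and let each node hold a value $c(v)$. By transmitting along pointers, the nodes compute $c_0=c$ and

$$c_{t+1}(v)=c(v)\oplus\bigoplus_{u\text{ points to }v}c_t(u).$$

Thus $c_t(v)$ combines the values of the nodes within $t$ pointer edges of $v$. Unless stated otherwise we use $t=Z$, which covers the basin of every light node. A heavy node has more than $Z$ nodes within $Z$ pointer edges. Hence summing the pairs $(y_v[0],1)$ tells every node whether it is light, and tells every light root its mass.

**Testing.** Some roots are *active*, and each active root $\rho$ holds a value $\sigma(\rho)$. The operation $\mathrm{Test}(\sigma)$ consists of two consecutive *comparisons*. In each, the roots active at that moment flood the pairs (stamp, $\sigma$) for $2Z$ steps. Pairs are ordered by increasing stamp. Ties are broken by increasing $\sigma$ in the first comparison and by decreasing $\sigma$ in the second.

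An active root that ends a comparison with a pair other than its own becomes inactive. If that pair contains its own stamp, the root also *restamps*: its new stamp is the serial number $1,2,\dots$ of this comparison within the trial.

**Exploring.** After a test, the active roots flood their stamps for $Z$ steps. A node that is reached takes the least stamp as its *label* $\lambda(v)$. Its *depth* $\ell(v)$ is the step at which this stamp first arrived. Its *parent* is the tail of the first incoming link that delivered the stamp at that step.

An active root has depth 0 and is labeled by its own stamp, since a smaller stamp within distance $Z$ would have deactivated it in the test. All labeled nodes are initially *live*. An active root that later becomes inactive dies.

**Distributing.** Each active root broadcasts a value. A live node relays the value it receives from its parent, provided the parent has the same label. A live node that has not been reached after $Z$ steps dies.

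After a distribution, the live nodes form disjoint out-trees rooted at the active roots. The root of the out-tree containing $v$ is its *origin* $o(v)$, and the *tree path* of $v$ is the path from $o(v)$ to $v$ in that tree. In general $o(v)\ne r(v)$.

**Listing.** Every node supplies an *item* of $w=O(\log K)$ bits, where $w$ depends only on $K$. For a light root $\rho$, let $M(\rho)$ be the multiset of the items in $X(\rho)$, so that $|M(\rho)|\le Z$. Each active root obtains the elements of $M(\rho)$ one at a time and broadcasts them. Live nodes relay what their parents broadcast. Listing is used only directly after a distribution, so every live node $v$ sees the list $M(o(v))$ pass by. No node stores a list. Lemma 1 implements this operation.

### 4.2 The Algorithm

> **Algorithm 1: Exact Averaging with Transmission Stopping**
>
> **Initialization:** Every node participates in the epoch $K=2$.
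>
> **Epoch $K$:**
>
> 1. The participants run Algorithm 1.A. They broadcast at every step, using an empty message if necessary. A participant *quits* the trial as soon as a broadcast from one of its in-neighbors is missing.
> 2. A participant that passes the trial copies the recorded mass into $(y_v^s,z_v^s)$. Every other participant raises an *alarm* at the scheduled end of the trial.
> 3. Alarms are flooded for $K$ steps. They carry $K$ and the number of remaining steps, and every node relays them.
> 4. The nodes that raised or heard an alarm participate in epoch $2K$. The others are silent and ignore all messages except alarms.

> **Algorithm 1.A: Trial with Guess $K$**
>
> 1. In $K$ steps, each node sends the number $P$ through each of its ports $P<K$, and the receivers store it. Steps 2 and 3 use only these edges.
> 2. Every node becomes a root with stamp 0.
> 3. For $Z=1,2,4,\dots,K$:
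>    - Run Algorithm 1.B $4K/Z$ times.
>    - Collect the masses for $K$ steps. A root whose basin has more than $K$ nodes uses the value $\infty$.
>    - Flood the minimum and the maximum of the roots' values for $K$ steps. If a node obtains the same pair $(y,z)$ for both and has no record yet in this trial, it *records* $(Z,y,z)$.
> 4. The nodes broadcast their records. A node *passes* if it has a record and all its in-neighbors have the same record.

> **Algorithm 1.B: Iteration at Level $Z$**
>
> Put $h=1+\log Z$ and $N=(2K)^3$.
>
> **1) Weigh.** Collect the masses. The light roots become active and run $\mathrm{Test}$ on their masses.
>
> **2) Explore.** After exploring, each labeled node takes the *letter* $\pi(v)=P+1$, where $P$ is the port of its parent that leads to $v$. Active roots take the letter 1. Set $\eta_0(v)=\pi(v)$.
>
> **3) Name.** For *rounds* $b=0,1,\dots,h$:
>
> - (a) Run a distribution in which active roots, and live nodes whose depth plus one is divisible by $2^b$, send their own *name* $\eta_b$. The other live nodes relay what they receive. A live node with $\ell(v)\ge2^b$ thereby learns $\eta_b(v^*)$, where $v^*$ is its ancestor of depth $2^b\lfloor\ell(v)/2^b\rfloor-1$.
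> - (b) Each live node forms the item
> $$x(v)=\begin{cases}(\lambda(v),\eta_b(v),0), & b<h,\ \lfloor\ell(v)/2^b\rfloor\text{ even},\\ (\lambda(v),\eta_b(v^*),\eta_b(v)), & b<h,\ \lfloor\ell(v)/2^b\rfloor\text{ odd},\\ (\lambda(v),\eta_h(v),\ell(v),\pi(v)), & b=h.\end{cases}$$
> All other nodes use the item $\infty$. List the items.
> - (c) A live node with $x(v)\notin M(o(v))$ *misses* and dies. If $b<h$, every other live node sets $\eta_{b+1}(v)$ to one plus the number of entries of $M(o(v))$ smaller than $x(v)$.
> - (d) Each active root $\rho$ collects the least item $\sigma(\rho)$ of a node of $X(\rho)$ that missed in this round, or $\infty$ if there is none. Run $\mathrm{Test}(\sigma)$.
>
> **4) Search.** The edge with live tail $u$ and port $P$ has as its *key* the integer with base-$2K$ digits $(\eta_h(u),\ell(u),P)$. Each active root sets $(lo,hi)=(0,N)$, and the following is repeated $\log N$ times.
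>
> - (a) Distribute $\theta=(lo+hi)/2$. Each live node *marks* its outgoing edges of key at most $\theta$. It broadcasts its label, name, depth and $\theta$, so the heads know which edges are marked.
> - (b) A marked edge $u\to v$ contributes $(\lambda(u),+1)$ at $u$ and $(\lambda(u),-1)$ at $v$. An active root also contributes (its stamp, 0). Collect these pairs, keeping the smaller label and adding the counts when labels agree. Let $f(\rho)$ be the resulting count.
> - (c) Run $\mathrm{Test}(f)$. An active root sets $hi=\theta$ if $f(\rho)>0$, and $lo=\theta$ otherwise.
>
> An active root that ends with $hi<N$ is a *mover*. Let $(\eta^*,\ell^*,P^*)$ be the digits of its value $hi$.
>
> **5) Route.** Distribute $hi$, and list the items of round $h$ again, including those of nodes that have since died. A live node $v$ whose origin is a mover chooses a *route port* as follows.
>
> - If $\ell(v)=\ell^*$, it chooses $P^*$.
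> - If $\ell(v)<\ell^*$, it considers the listed items with its own label, depth $\ell(v)+1$ and name at most $\eta^*$. If there are any, it takes the largest and chooses that item's letter minus one.
>
> **6) Move.** Each node saves its old pointer. Each light root holds a *token* carrying its stamp, and only the tokens of movers travel. For $2Z+1$ steps:
>
> - A mover's token follows route ports for its first $\ell^*+1$ moves, and old pointers afterwards. It stops if the required edge is not defined.
> - A node that sends a token redirects its pointer to the edge used.
> - A token that reaches a heavy node is deleted.
> - Tokens that meet at a light node are replaced by one of least stamp, which stops.
>
> The nodes that hold tokens at the end become roots, with the stamps of these tokens.

The intuition is as follows. A root wants to send its token out of its basin, but the nodes it can reach do not know whose basin they are in. In Step 3 they find out by looking for their own items in the list that the root broadcasts. Step 4 then finds an edge whose tail is counted and whose head is not, and Step 5 marks a path to this edge.

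Roots with equal stamps may mistake each other's nodes for their own. The tests ensure that, for the least stamp, such confusion either is harmless or creates a new stamp.

**Example 1.** Take the ring $v_1\to v_2\to v_3\to v_1$ with inputs $0,0,1$, and let $K=4$ and $Z=1$. In the first iteration, $v_3$ sees a smaller mass and restamps. In the first pass of Step 4, both $v_1$ and $v_2$ mark their outgoing edge. This gives $f(v_1)=1$ and $f(v_2)=0$, so $v_1$ restamps. In the second iteration only $v_2$ has stamp 0. It finds the edge $v_2\to v_3$, and its token merges with that of $v_3$.

### 4.3 Deterministic Convergence Analysis

We first implement listing. The difficulty is that streams arrive at a node with unknown delays, and the node can neither buffer them nor ask a sender to wait.

**Lemma 1.** Listing can be done in $O(wZ)$ steps, using messages of $O(\log K)$ bits and $O(\mathcal D_v^-\log K)$ bits of memory at node $v$.

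*Proof.* A *tape* is a sequence of symbols from $\{0,1,\text{blank}\}$, one for each step $t=0,1,\dots$ of the operation. Put $T_b=3w2^b$. A tape of *order* $b$ is *settled from $t_0$* if two conditions hold. It has period $T_b$ from time $t_0$ on. In one period, read cyclically, its maximal blank-free runs are exactly $2^b$ items of $w$ bits. We say that it *carries* these items.

*Splicing two tapes.* A *splicer* has two input tapes of order $b$, numbered 0 and 1, and one bit $c$ of memory, initially 0. At time $t$, if both inputs are blank, it sets $c=\lfloor t/T_b\rfloor\bmod2$. In every case it outputs the current symbol of input $c$.

Suppose that both inputs are settled from $t_0$, and write $T=T_b$. Each input is non-blank for one third of a period, so every period contains a common blank. Let $i_0T$ be the first multiple of $T$ that is at least $t_0$. Let $s\in[0,T)$ be least such that both inputs are blank at $i_0T+s$.

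For $i\ge i_0$, the bit $c$ is set to $i\bmod 2$ at time $iT+s$. Updates before time $(i+1)T$ do not change it, and there is no update in $[(i+1)T,(i+1)T+s)$. So the output copies input $i\bmod2$ throughout the window $[iT+s,(i+1)T+s)$.

Each window is a full period that begins with a blank. Hence no item is cut, and no two items are joined. The output is therefore a tape of order $b+1$, settled from $t_0+2T_b$, that carries the items of both inputs.

*Combining the tapes of a basin.* Each light node generates a tape of order 0 by repeating its item followed by $2w$ blanks. It also receives tapes from the nodes that point to it, with a delay of one step and an initial blank. For $b=0,1,\dots$ it pairs its tapes of order $b$ in a fixed order and splices each pair. It sends the remaining tapes along its pointer.

These tapes have distinct orders, which are the positions of the ones in the binary expansion of $|X(v)|$. The basin sizes are known from Step 1, so the pairing is fixed from the start. A message contains at most $1+\log Z$ symbols. Node $v$ has at most $\mathcal D_v^-(1+\log Z)$ splicers, since each splicer reduces the number of tapes by one. The pairing is recomputed in each step and need not be stored.

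If the basin of $v$ has height $g$, every tape of order $b$ at $v$ is settled from $g+2T_b$. This follows by induction, because an edge adds one step and a splice turns $g+2T_b$ into $g+4T_b=g+2T_{b+1}$. So all tapes at a light root $\rho$ are settled from $Z+6wZ$, and its remaining tapes together carry $M(\rho)$.

The root now reads these tapes in turn. For each, it waits for a blank and reads one period, broadcasting every item when it is complete. This takes at most $4wZ$ steps. Relaying takes at most $Z$ further steps. $\square$

We measure progress by

$$\Phi=2\cdot(\text{number of roots})-(\text{number of distinct stamps held by roots}).$$

Clearly $\Phi\ge1$.

**Lemma 2.** The pointers are acyclic after every iteration. An iteration never increases $\Phi$. It decreases $\Phi$ if some root restamps, or if some token is lost by merging or deletion.

*Proof.* Heavy nodes keep their pointers, and these lead through heavy nodes to a heavy root.

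Consider a light node that held a token during Step 6 but holds none at the end. Its pointer is the edge through which its last token left. The head of that edge is heavy or held a token at a later time. Following such pointers therefore leads to a heavy node or to a final token holder, which is a root.

A light node that never held a token was not a root, and it keeps its pointer. Its old pointer path reaches a heavy node or a node that held a token. So every pointer path ends at a root.

In a comparison, among the active roots with a given stamp, one whose pair comes first does not restamp. Thus no stamp disappears, and the stamp given to the restamping roots is new. A comparison in which some root restamps therefore decreases $\Phi$ by one.

If $j$ tokens are lost in Step 6, the number of roots falls by $j$ and the number of stamps by at most $j$. Then $\Phi$ falls by at least $j$. $\square$

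Let $\omega(v)$ be the word of letters on the tree path of $v$, at depths $0,\dots,\ell(v)$. A port determines the head of its edge, so distinct nodes with the same origin have distinct words.

**Lemma 3.** Let $u$ and $v$ have the same origin and be live when the items of round $h$ are formed. Then $1\le\eta_h(u)\le Z$, and $\eta_h(u)\le\eta_h(v)$ if and only if $\omega(u)\le\omega(v)$.

*Proof.* Let $\omega_b(v)$ be the part of $\omega(v)$ at depths from $2^b\lfloor\ell(v)/2^b\rfloor$ to $\ell(v)$. We show by induction that $\eta_b$ and $\omega_b$ induce the same order, including ties, on the nodes of one origin that form items in round $b$. For $b=0$ this is the definition of $\eta_0$.

Let $b<h$. In the even case of Step 3(b), $\omega_{b+1}(v)=\omega_b(v)$. In the odd case, $\omega_{b+1}(v)=\omega_b(v^*)\,\omega_b(v)$, and the first factor has length exactly $2^b$. So the last two fields of $x(v)$ name the first $2^b$ letters of $\omega_{b+1}(v)$ (or all, if there are fewer) and the remaining letters, with 0 for the empty word. By induction, the items are ordered as the words $\omega_{b+1}$ are.

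All these nodes see the same list. On the items that occur in this list, the rank assigned in Step 3(c) is strictly increasing and lies in $[1,Z]$. This completes the induction. Finally, $\omega_h=\omega$ because $2^h>Z$. $\square$

*Setup for Lemmas 4–6.* Let $K\ge n$, so that the trial uses all edges. Call an iteration *idle* if it does not change $\Phi$. Fix an idle iteration that starts with at least one light root. By Lemma 2, no root restamps and no token is lost.

Let $a$ be the least stamp of a light root, and let $A$ be the set of light roots with stamp $a$. These roots stay active throughout the iteration. With basins and roots taken at the start of the iteration, put

$$U=\bigcup_{\rho\in A}X(\rho),\qquad F=\{v: d(\rho,v)\le Z\text{ for some }\rho\in A\}.$$

The nodes with label $a$ are exactly those of $F$, and their depths are their distances from $A$. The parent of a node of $F\setminus A$ lies in $F$. So every $v\in F$ has a tree path and an origin $o(v)\in A$, whether or not it stays live. Let

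$$I=\{v\in F:\text{the whole tree path of }v\text{ lies in }U\}.$$

Join two roots of $A$ if one is at distance at most $2Z$ from the other, and call the connected components *clusters*. We use two facts.

**(C1)** Every tested value is constant on each cluster.

Indeed, let $\rho,\rho'\in A$ with $d(\rho',\rho)\le2Z$. If $\sigma(\rho')<\sigma(\rho)$, then $\rho$ would restamp in the first comparison. If $\sigma(\rho')>\sigma(\rho)$, it would restamp in the second.

**(C2)** If $u\in F$, and $v\in U$ is $u$ or an out-neighbor of $u$, then $o(u)$ and $r(v)$ lie in the same cluster.

Indeed, $d(o(u),r(v))\le Z+1+(Z-1)=2Z$.

**Lemma 4.** In the above setup:

1. No node of $U$ with label $a$ misses in any round.
2. For $\rho\in A$, every item with label $a$ in the round-$h$ list $M(\rho)$ is the round-$h$ item of a node with origin $\rho$.
3. From the first distribution of Step 4 on, the live nodes with label $a$ are exactly those of $I$.

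*Proof.* (1) Suppose that such a node misses, and let $\rho\in A$ be its root. Since $a$ is the least label, $\sigma(\rho)=x(v)$ for some $v\in X(\rho)$ that has label $a$ and missed. By (C2) and (C1), $\sigma(o(v))=x(v)$. But a finite value of $\sigma(o(v))$ is the item of a node of $X(o(v))$, so it belongs to $M(o(v))$. Then $v$ did not miss, a contradiction.

(2) Fix a round-$h$ item $x$ with label $a$. Let $L_x$ be the set of nodes that formed this item, and let $A_x=\{\rho\in A:x\in M(\rho)\}$. Every root of $A_x$ has a node of $L_x$ in its basin, and these basins are disjoint. Hence $|L_x\cap U|\ge|A_x|$.

By Lemma 3, the map $o$ is injective on $L_x$. By part (1), it sends $L_x\cap U$ into $A_x$. Therefore

$$o:L_x\cap U\to A_x\quad\text{is a bijection.} \tag{2}$$

Its surjectivity is assertion (2).

(3) The set $I$ contains the ancestors of its members. Its members never miss, and their origins stay active. So they never die.

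Conversely, let $v$ have label $a$ and survive round $h$ with item $x$. Then $o(v)\in A_x$. By the bijection (2), some node of $L_x\cap U$ has origin $o(v)$. This node is $v$, because $o$ is injective on $L_x$. Hence $v\in U$. A node that is live after the next distribution has only such survivors on its tree path, so it lies in $I$. $\square$

Call an edge $u\to v$ an *exit* if $u\in I$ and $v\notin U$. We assign it to the cluster of $o(u)$.

**Lemma 5.** In the above setup there is no exit, and no root of $A$ is a mover.

*Proof.* Fix a cluster $\Gamma$. By (C1) and induction, its roots use the same threshold $\theta$ in each pass of Step 4.

By Lemma 4, a marked edge $u\to v$ with label $a$ has $u\in I\subseteq U$. It contributes $+1$ to $f(r(u))$. If $v\in U$, it also contributes $-1$ to $f(r(v))$. By (C2), these roots lie in the cluster of $o(u)$. If $v\notin U$, the contribution $-1$ reaches no root of $A$. Therefore

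$$\sum_{\rho\in\Gamma}f(\rho)=\#\{\text{exits of }\Gamma\text{ with key at most }\theta\}.$$

The summands are equal by (C1). So each is positive exactly when such an exit exists. All keys lie in $[1,N-1]$. The binary search thus ends with $hi$ equal to the least key of an exit of $\Gamma$, or with $hi=N$ if $\Gamma$ has no exit. It remains to exclude the first case.

Suppose that $u\to v$ is an exit of $\Gamma$ of least key, with digits $(\eta^*,\ell^*,P^*)$. Then $\rho=o(u)$ is a mover. Let $\rho=u_0,\dots,u_{\ell^*}=u$ be the tree path of $u$. These nodes are live, so their round-$h$ items occur in $M(\rho)$.

Let $j<\ell^*$. By Lemma 4(2), each item of $M(\rho)$ with label $a$ and depth $j+1$ is the item of a node $u'$ with origin $\rho$. By Lemma 3,

$$\eta_h(u')\le\eta^*\iff\omega(u')\le\omega(u)\iff\omega(u')\le\omega(u_{j+1}).$$

The second equivalence holds because $\omega(u_{j+1})$ is the prefix of $\omega(u)$ with the same length as $\omega(u')$. So $u_j$ selects the item of $u_{j+1}$, and its route port leads to $u_{j+1}$. The route port of $u$ leads to $v$.

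No token is lost, so the token of $\rho$ is not stopped by a merge. It reaches $v$ after $\ell^*+1\le Z+1$ moves and then follows old pointers. There are two cases.

If $r(v)$ is heavy, the token reaches a heavy node within $Z$ further moves, because basin sizes increase strictly along pointers. It is then deleted.

If $r(v)$ is light, its stamp exceeds $a$, since $v\notin U$. Also $d(\rho,r(v))\le2Z$. So $r(v)$ became inactive in Step 1, and its token does not move. The token of $\rho$ meets it within $Z-1$ further moves.

In both cases a token is lost, a contradiction. $\square$

**Lemma 6.** In the above setup all roots have the same mass, and the iteration changes no pointer and no stamp.

*Proof.* By Lemma 5, all out-neighbors of nodes of $I$ lie in $U$. Since $A\subseteq I$, induction on the depth gives $I=F$.

No node $v\in F$ has depth $Z$. Otherwise the $Z+1$ nodes of its tree path would have distinct round-$h$ items, all occurring in $M(o(v))$, which has at most $Z$ entries. Hence $F$ contains the out-neighbors of all its members. Strong connectivity gives $F=\mathcal V$, and so $U=\mathcal V$.

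Thus every root lies in $A$, and by Lemma 5 no token moves. For every edge $u\to v$, fact (C2) puts $o(u)$, $r(v)$ and $o(v)$ in one cluster. So there is a single cluster. By (C1), applied to Step 1, all masses are equal. $\square$

**Lemma 7.** A complete trial lasts $O(K\log^3K)$ steps and has the following properties.

1. If all nodes pass, they all record the mass $(S/\alpha,n/\alpha)$ for one positive integer $\alpha$.
2. If $K\ge n$, all nodes pass.

*Proof.* An iteration has $O(\log K)$ comparisons, and a trial has fewer than $8K$ iterations. So stamps are $O(K\log K)$. The other fields of an item are at most $K$, so $w=O(\log K)$ bits suffice.

An iteration consists of $h+2$ listings of $O(Z\log K)$ steps each, and $O(\log K)$ other operations of $O(Z)$ steps each. It therefore lasts $O(Z\log^2K)$ steps. A level lasts $O(K\log^2K)$ steps, and there are $1+\log K$ levels.

(1) By strong connectivity, all nodes have the same record $(Z,y,z)$. At the end of level $Z$, each root supplied its own value to both floods, so its mass was $(y,z)$. By Lemma 2, the basins of these roots partition $\mathcal V$. If there were $\alpha$ roots, then $\alpha y=S$ and $\alpha z=n$.

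(2) For $K\ge n$, the collection and the floods at the end of each level are exact. So it suffices to show that some level ends with equal masses, since all nodes then record the first such level. Suppose that none does. We show by induction that every level $Z$ ends with more than $Z$ nodes in the basin of each root.

At the start of level $Z$ there are at most $2n/Z$ roots. This is clear for $Z=1$, and otherwise follows from the induction hypothesis. Hence $1\le\Phi<4K/Z$, and one of the $4K/Z$ iterations is idle.

This iteration changes no pointer or stamp. If there is a light root, this is Lemma 6, and otherwise there are no active roots and no tokens. Up to its first restamp, the course of an iteration is determined by the pointers, the stamps, $K$ and $Z$. So all remaining iterations of the level are idle and change nothing.

The level does not end with equal masses, so by Lemma 6 there is no light root. This completes the induction. For $Z=K\ge n$ the conclusion is impossible. $\square$

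**Theorem 1.** In the model of Section 2, for every strongly connected digraph, every numbering of the links and all integer inputs, Algorithm 1 satisfies (1) and ceases all transmissions by a time

$$k_0=O(n\log^3n).$$

The implied constant is absolute.

*Proof.* An alarm carries the guess and the remaining time, so all participants of an epoch start it together. A participant that has not quit has heard from all its in-neighbors at every step. By induction on the step, it has the same trial state as in the complete trial.

Suppose that an epoch has at least one participant and that no alarm is raised. Then no participant quits, so every in-neighbor of a participant is a participant. By strong connectivity the trial is complete, and all nodes pass. By Lemma 7(1), the state variables satisfy (1). Nobody participates in the next epoch, so there are no further transmissions or updates.

If an alarm is raised, the next epoch again has a participant. Let $K_0<2n$ be the least power of two with $K_0\ge n$. An alarm in epoch $K_0$ reaches every node. The trial of epoch $2K_0$ is then complete, and by Lemma 7(2) it raises no alarm.

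So the last epoch has $K<4n$. Summing the lengths $O(K\log^3K)$ over the powers of two below $4n$ gives the bound. $\square$

**Remark 1.** The integer $\alpha$ divides both $S$ and $n$. In particular, if one node has input 1 and all others have input 0, then $z_v^s$ stabilizes at $n$. So the algorithm also counts the nodes of a network with one leader.

**Remark 2.** Only the start of an epoch is triggered by an event, namely an alarm. Within a trial, participants broadcast at every step, whereas the nodes of [16] transmit only when a trigger condition holds. Our improvements concern the worst case.

## 5 BOUNDING THE NUMBER OF TRANSMISSIONS AND COMPUTATIONS

Following [16], we count a broadcast as one transmission, and a step in which a node processes messages or updates its variables as one computation.

**Theorem 2.** During Algorithm 1, each node performs $O(n\log^3n)$ transmissions and $O(n\log^3n)$ computations.

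*Proof.* A node performs at most two transmissions and one computation per step. After time $k_0$ it receives nothing and runs no clock. The claim follows from Theorem 1. $\square$

## 6 MEMORY AND ENERGY REQUIREMENTS

### 6.1 Required Memory

**Proposition 1.** During Algorithm 1, every message has $O(B)$ bits, and node $v$ uses $O(\mathcal D_v^-B)$ bits of memory, including its input registers.

*Proof.* By the proof of Theorem 1, it suffices to consider complete trials and alarms with $K<4n$. Clocks, stamps, labels, depths, ports, names, items and keys have $O(\log n)$ bits. Each collected sum involves distinct nodes. So sums of inputs have absolute value at most $\sum_v|y_v[0]|$, node counts are at most $n$, and edge counts have absolute value at most $m$.

A node keeps a constant number of such quantities for itself and for each incoming link. Only its current name and item are needed in Step 3. The membership test and the rank in Step 3(c), and the maximum in Step 5, are computed as the list passes by. Lemma 1 accounts for the tapes. A message contains a constant number of these quantities and $O(\log n)$ tape symbols. $\square$

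### 6.2 Required Energy

In the energy model used in [16], transmission and reception cost an amount proportional to the number of bits. By Theorem 1 and Proposition 1, node $v$ sends $O(nB\log^3n)$ bits and receives $O(\mathcal D_v^-\,nB\log^3n)$ bits in total. The bound stated in [16] for the bits sent by one node is of order $nmB$.

## 7 LOWER BOUNDS AND COMPARISON

The standard indistinguishability argument shows that Theorem 1 is optimal up to its logarithmic factor.

**Proposition 2.** For every deterministic algorithm and every $n\ge2$, some instance with inputs in $\{0,1\}$ has $k_0\ge n-1$.

*Proof.* On a directed ring, compare the all-zero input with the input that is 1 at a single node $u$. The node at distance $n-1$ from $u$ has the same state in both executions at step $n-2$. The averages differ, so its state is wrong in one of them. $\square$

The convergence proof in [16] uses the assertion that a packet forwarded in round-robin order visits all nodes within $m^2$ steps. Polynomial bounds of this kind hold on undirected graphs [20]. On general digraphs, a chain of round-robin nodes can act as a counter. We adapt this familiar construction to masses that merge.

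**Proposition 3.** For every $p\ge1$ there is a strongly connected digraph with $n=2p+4$ nodes and $m=6p+4$ edges, together with port orders and inputs in $\{0,1\}$, on which Algorithm 1 of [16] behaves as follows. No node holds the average until some node has transmitted a mass in $2^p=2^{n/2-2}$ different steps.

*Proof.* We use three properties of that algorithm.

- A node transmits only a nonzero mass. It sends all of it, at most once per step, using its ports cyclically from port 0.
- Received masses are added to the stored mass, which is initially $(y_v[0],1)$.
- Every state pair is a copy of a nonzero mass held at that time or earlier.

Take two copies of a graph with nodes $g,g',c_1,\dots,c_p$ and edges $g\to g'$ and $g'\to c_1$. Ports $0,1,2$ of $c_i$ lead to $g$, $g'$ and $c_{i+1}$ respectively, where $c_{p+1}$ denotes the node $g$ of the other copy. The resulting digraph is strongly connected. Give input 0 to one copy and input 1 to the other, so that the average is $1/2$.

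Fix a time and a copy. Let $N_1$ count the masses sent so far on $g'\to c_1$, and let $N_{i+1}$ count those sent on $c_i\to c_{i+1}$. Node $c_i$ has a single incoming edge, so it has transmitted a mass at most $1+N_i$ times. Hence

$$N_{i+1}\le\lfloor(1+N_i)/3\rfloor\le N_i/2 .$$

So no mass leaves the copy until $N_1\ge2^p$. Until a mass leaves one of the copies, every nonzero mass has ratio 0 or 1. The same then holds for every state pair. $\square$

For $p=20$ we have $n=44$ and $m=124$, and

$$n^2+(n-1)m^2=663{,}104<2^{20}.$$

Thus neither the time bound nor the transmission bound of [16] holds for that algorithm on all digraphs. Theorems 1 and 2 do not rely on those bounds, and they are asymptotically smaller than the bounds as stated.

## 8 CONCLUSIONS

On a fixed, strongly connected digraph, synchronous anonymous nodes that distinguish their own links can compute the exact average deterministically and fall silent within $O(n\log^3n)$ steps. They need no global information, and logarithmic messages and logarithmic memory per incoming link suffice.

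It remains open whether the factor $\log^3n$ can be removed within this memory budget. Other natural questions are whether the memory can be made independent of the in-degree, and whether similar bounds hold when nodes cannot distinguish their links. For the effect of such restrictions in related models, see [3, 12, 14].
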